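# Tomography of Erdős–Rényi Diffusion Networks with a Few Movable Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how long it takes to map a large diffusion network when only a fixed number $M\ge1$ of nodes can be read at each time, and the observer chooses these nodes adaptively. The network is an Erdős–Rényi graph with $N$ nodes and mean degree $d$, where $\log^2N\ll d\le N^{1/4}$. It runs a first-order autoregression with Gaussian inputs and Laplacian or Metropolis weights, with known parameters. We identify a time constant $T_\star$, of order $N^2d^2$, such that the largest expected fraction of links that can be discovered by time $tT_\star$ converges to $1-e^{-t}$. For Metropolis weights with row sums $\rho$, $T_\star=N^2d^2/(\rho M)^2$. A schedule fixed in advance needs order $T_\star\log N$ steps to discover any fixed positive fraction. If, in addition, $d$ grows faster than every power of $\log N$, the shortest time in which the whole graph can be recovered with high probability is $(1+o(1))T_\star\log d$.

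**Index Terms.** Topology inference, network tomography, low observability, adaptive sensing, Erdős–Rényi model, diffusion networks.

## I. Introduction

The links of a networked dynamical system leave traces in the signals of its agents, and network tomography tries to read the links from these traces. In a large network, only a few agents can be monitored at once. Santos, Matta and Sayed [1] proved that the links among a fixed set of agents can still be recovered from their exact correlations when the rest of the network is a sparse Erdős–Rényi graph. To map a larger region they proposed *Patch&Catch*, which splits the region into patches and monitors each pair of patches in turn. They tested it numerically and remarked that earlier experiments might guide later ones.

This article asks about the cost of such a program: *with $M$ probes, how long does it take to map the whole network?* To our knowledge, the question has not been studied for this model. Counting the experiments of Patch&Catch does not answer it, because the observer has three further resources.

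- *Memory.* Readings taken at different times are correlated, so a moving probe can compare nodes that are never monitored together.
- *Feedback.* A pair of nodes that looks unlinked can be abandoned early.
- *Leakage.* The signal of a node depends on links whose other endpoints are not being read.

We determine the best asymptotic performance when all three are available.

### A. Preview of the Main Result

The agents follow the diffusion model

$$y_n=Ay_{n-1}+x_n, \tag{1}$$

with independent standard Gaussian inputs. The symmetric matrix $A$ is supported on an Erdős–Rényi graph of mean degree $d$, with $\log^2N\ll d\le N^{1/4}$. Under the Laplacian and Metropolis rules, every link has weight close to a number $w$ of order $1/d$. The relevant unit of time is

$$\boxed{T_\star=\frac{N^2}{w^2J_M}} \tag{2}$$

where $J_M$ is the largest Fisher information rate that $M$ probes can collect from a system of *uncoupled* agents. It does not depend on $N$ or on the graph, and it equals $M^2$ for the Metropolis rule.

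Theorem 1 states that the best strategy discovers a fraction $1-e^{-t}$ of the links by time $tT_\star$. Extrapolating this law would suggest that finding the last link takes order $T_\star\log N$. Theorem 2 shows that the correct time is $T_\star\log d$, provided $\log d\gg\log\log N$. Thus leakage gives no first-order help in finding a fixed fraction of the links, but it locates the last ones almost for free.

### B. Related work

*Tomography under partial observations.* The works [1]–[3] prove consistency of several estimators of the subgraph on a fixed monitored set. Chen, Wang and Shen [4] observed that, for symmetric $A$, the difference of the lag-one and lag-three correlation matrices equals $A$. We use their identity to test individual pairs. Changing the monitored set over time was proposed for neural recordings by Soudry et al. [5].

*Active learning of graphical models.* Dasarathy et al. [6] and Scarlett and Cevher [7] study adaptive selection of variables from independent samples, with a budget on the total number of scalar observations. The minimax bounds of [7] show little gain from adaptivity, and that paper names random graphs as a direction for further work. Here the samples form one trajectory, and the constraint is on simultaneous readings.

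*Sequential search.* The curve $1-e^{-t}$ is familiar from Koopman's random search formula [8], and our strategy runs Wald's sequential test [9] on every pair. The closest results concern $s$ signals hidden among many *independent* coordinates. There, exact recovery costs about $\log s$ nats of evidence per coordinate; see Malloy and Nowak [10] and Castro [11]. Our confirmation step is a form of the sequential thresholding in [10]. Those lower bounds do not transfer to a network. With $s\approx Nd/2$ they would predict order $\log N$ nats per pair, whereas $\log d$ suffice under the assumptions of Theorem 2. The main technical contribution here is a converse that remains sharp in the presence of leakage.

## II. Notation and Definitions

Logarithms are natural. Entropy, mutual information and Kullback–Leibler divergence are denoted by $\mathsf H$, $\mathsf I$ and $\mathsf D$. The norm $\|\cdot\|_\infty$ is the maximum absolute row sum. Limits are taken as $N\to\infty$. Unless stated otherwise, constants $C$ depend only on the fixed parameters $\rho,\lambda,M$.

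The graph $G$ has $N$ nodes, edge set $\mathcal E$, and edge indicators $g_{ij}$. As in [1], $d_i$ is one plus the number of neighbors of $i$. Each pair is an edge independently with probability $p$. We put $d=Np$ and $m=\binom N2p$, and assume throughout that

$$d/\log^2N\to\infty,\qquad d\le N^{1/4}. \tag{3}$$

## III. Problem Formulation

### A. Combination assignment

Fix $\rho\in(0,1)$ and $\lambda\in(0,1]$. For $i\ne j$, let $a_{ij}=w_{ij}g_{ij}$, where

$$w_{ij}=\frac{\rho\lambda}{\max_kd_k}\quad\text{(Laplacian rule)},\qquad w_{ij}=\frac{\rho}{\max(d_i,d_j)}\quad\text{(Metropolis rule)}.$$

The diagonal makes every row of $A$ sum to $\rho$. For the Metropolis rule, set $\lambda=1$. The nominal link weight and self-weight are

$$w=\rho\lambda/d,\qquad \alpha=\rho(1-\lambda).$$

Given $G$, the process (1) is stationary, with correlation matrices $R_k=A^{|k|}(I-A^2)^{-1}$. The observer knows $N,p,\rho,\lambda$ and the rule.

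### B. Probing strategies

A *strategy* with horizon $T$ chooses $M$ distinct nodes at each time $n\le T$ and reads their values $y_i(n)$. The choice may depend on readings from earlier times and on an independent random seed. Readings may be ignored. A *fixed schedule* is a strategy whose choices of nodes do not depend on the readings.

At the end, the strategy outputs a list $\widehat{\mathcal E}$ of at most $Nd$ pairs, about twice the expected number of links. Its *missed fraction* is

$$f=|\mathcal E\setminus\widehat{\mathcal E}|/m .$$

### C. The information rate

The *reference system* consists of countably many independent stationary Gaussian processes $z_i$, each with covariance

$$r(k)=\frac{\alpha^{|k|}}{1-\alpha^2}.$$

Write $\dot r(k)=\partial r(k)/\partial\alpha$. Run a strategy on this system, and let $\Omega_i$ be the set of times at which node $i$ is read. Let $u_i$ be the vector of these readings multiplied by the inverse of $[r(n-n')]_{n,n'\in\Omega_i}$. Define

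$$X_{ij}=\sum_{n\in\Omega_i,\;n'\in\Omega_j}u_i(n)\,\dot r(n-n')\,u_j(n'). \tag{4}$$

This is the derivative of the log-likelihood with respect to a symmetric coupling between $i$ and $j$, evaluated at zero coupling. Put

$$V_T=\sup\,\mathbb E\sum_{i<j}X_{ij}^2,\qquad J_M=\limsup_{T\to\infty}\frac{V_T}{T},$$

where the supremum is over strategies with horizon $T$. This completes definition (2).

**Proposition 1 (Value of the rate).** *If $\alpha=0$, then $J_M=M^2$. In general, with $\Phi=(1+7\alpha^2+2\alpha^4)/(1-\alpha^2)^3$,*

$$0<M^2\Phi-\frac{2M\alpha^2}{(1-\alpha^2)^2}\le J_M\le M^2\Phi+C_\alpha M^{3/2},$$

*where $C_\alpha$ depends only on $\alpha$. The lower bound is the rate of probes that never revisit a node.*

*Proof:* See Appendix A. ∎

## IV. Main Results

The following theorems concern the Gaussian model of Sec. III, under condition (3) and with $M\ge1$ fixed.

**Theorem 1 (Discovery curve).** *For every fixed $t>0$,*

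$$\boxed{\lim_{N\to\infty}\ \inf\ \mathbb E[f]=e^{-t}}$$

*where the infimum is over strategies with horizon $\lfloor tT_\star\rfloor$. The limit is attained by strategies that, with high probability, list only true links.*

**Theorem 2 (Exact recovery).** *Assume also that $\log d/\log\log N\to\infty$. Let the horizon be $\lfloor cT_\star\log d\rfloor$, with $c>0$ fixed.*

*i) If $c>1$, some strategy satisfies $\mathbb P[\widehat{\mathcal E}=\mathcal E]\to1$.*

*ii) If $c<1$, every strategy satisfies $\limsup\mathbb P[\widehat{\mathcal E}=\mathcal E]\le c$.*

**Theorem 3 (Fixed schedules).** *For large $N$, every fixed schedule with horizon $T$ satisfies*

$$1-\mathbb E[f]\le C\,\frac{1+T/T_\star}{\log N}.$$

*Some fixed schedule with horizon $O(T_\star\log N)$ recovers $G$ with high probability.*

*Proof:* Appendix B proves the converse parts of Theorems 1 and 2, and Appendix C proves their direct parts. Appendix D proves Theorem 3. ∎

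### A. Outline of the main proof

The strategy keeps an approximate log-likelihood ratio for each pair and abandons the pair when the ratio falls to $-t$. An unlinked pair then costs $t$ nats, and a link is lost with probability about $e^{-t}$. To avoid wasting information on abandoned pairs, we repeatedly pack the surviving pairs into cliques and probe one clique at a time.

Shortly after time $T_\star\log d$, most nodes have all their links discovered. A node can be checked for completeness by measuring its discovered weights and testing whether they add up to $\rho$. Checking every node takes $o(T_\star)$ steps. Only pairs of incomplete nodes then remain to be searched.

The same check defeats the usual converse, which compares two graphs differing in one link: an observer who knows all links but one can find the last in time $o(T_\star)$.

Instead, we add many random *phantom links*, which play no part in the dynamics, and ask how well the readings distinguish them from true links. A strategy that discovers many true links must reveal much about the phantoms. On the other hand, we build an accurate model of the readings from the union of true and phantom links, together with only $O(\log^2N)$ nats per node. These nats describe diagonal corrections that cancel the effect of each phantom on the autocorrelations of its endpoints. The correction is similar in spirit to the reaction term of Thouless, Anderson and Palmer [12]. The remaining discrepancy is the direct correlation across each phantom, and its cost is bounded through $J_M$.

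## V. Applying Theorem 1

For the Metropolis rule, $T_\star=N^2d^2/(\rho M)^2$. Asymptotically, half of the links can be found by time $0.70\,T_\star$, and 99% by time $4.61\,T_\star$.

Moving the probes matters. By Appendix A, probes parked on $M$ nodes collect information at rate $M(M-1)/(1-\alpha^2)$, which is zero for a single probe. As $M$ grows, the ratio of $J_M$ to this rate tends to

$$\frac{1+7\alpha^2+2\alpha^4}{(1-\alpha^2)^2}.$$

This ratio exceeds $5$ at $\alpha=1/2$ and diverges as $\alpha\to1$.

## VI. Comparison with the Results in [1]

The theorem of [1] recovers a fixed subgraph from exact correlations. The present results concern the entire graph and a finite trajectory.

Patch&Catch is a fixed schedule. By Theorem 3, it needs order $T_\star\log N$ steps to find even half of the links, whatever estimator it uses. The sparsity condition of [1] is $\log d=o(\sqrt{\log N})$. When both this condition and the hypothesis of Theorem 2 hold, an adaptive observer recovers the whole graph at a time when every fixed schedule has found only a vanishing fraction of it.

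Our assumptions are narrower than those of [1] in other respects. We treat Gaussian inputs and two combination rules, and we do not cover degrees between $\log N$ and order $\log^2N$. In that range the diagonal corrections in our converse are too expensive to describe. For $\alpha>0$, we characterize and bound $J_M$ but do not obtain a closed form.

## Appendix A: Some Useful Lemmas

### A. Typical graphs

Call $G$ *typical* if $|d_i-d|\le d^{4/5}$ for all $i$, and no two nodes have more than nine common neighbors. On typical graphs, $w_{ij}=(1+o(1))w$ and $a_{ii}=\alpha+o(1)$. All estimates below are uniform over typical graphs. Fix $1<\zeta<\zeta'<1/\rho$.

**Lemma 1.** *The graph is typical with probability $1-O(N^{-3})$. On typical graphs, uniformly in $k$ and $i\ne j$,*

$$[R_k]_{ii}=r(k)+o(1)\zeta^{-|k|},\qquad [R_k]_{ij}=wg_{ij}\dot r(k)+o(w)\zeta^{-|k|}.$$

*Proof:* The degree condition follows from Chernoff's bound and (3). The probability that some pair has ten common neighbors is at most $N^2(Np^2)^{10}\le N^{-3}$.

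For a power series $\varphi(z)=\sum_l\varphi_lz^l$, put $\mathcal R_k\varphi=\sum_{l\ge0}\varphi_{|k|+2l}$. Cauchy's formula gives

$$|\mathcal R_k\varphi|\le C\zeta^{-|k|}\int_0^{2\pi}|\varphi(\zeta e^{\mathrm i\omega})|\,d\omega. \tag{5}$$

The map $\mathcal R_k$ sends $(I-zA)^{-1}$ to $R_k$, sends $(1-\alpha z)^{-1}$ to $r(k)$, and sends $z(1-\alpha z)^{-2}$ to $\dot r(k)$.

Let $B$ be a matrix with $\|B\|_\infty\le\varrho$, for a fixed $\varrho<1$, whose off-diagonal part $W$ has entries $O(w)$. Put $K=(I-B)^{-1}$ and $K_0=(I-\operatorname{diag}B)^{-1}$. Since $K=K_0+KWK_0$,

$$\|K\|_\infty\le C,\qquad \max_{i,j}|[K-K_0]_{ij}|\le Cw. \tag{6}$$

Take $B=zA$ with $|z|\le\zeta'$. Then $K_{ii}=(1-\alpha z)^{-1}+o(1)$, and

$$K=K_0+K_0WK_0+K_0(WK_0)^2+K(WK_0)^3.$$

Distinct nodes are joined by at most nine walks of length two. Any two nodes, distinct or not, are joined by $O(d)$ walks of length three. The last two terms therefore have off-diagonal entries $O(w^2)$. Hence $K_{ij}=wg_{ij}z(1-\alpha z)^{-2}+o(w)$, and (5) completes the proof. ∎

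### B. Innovations of the reference system

Number the readings $\sigma=1,\ldots,MT$ chronologically, ordering simultaneous readings by node label. Reading $\sigma$ is taken at node $j_\sigma$ at time $n_\sigma=\lceil\sigma/M\rceil$. Let $\gamma_\sigma$ be the time since the previous reading of that node, with $\gamma_\sigma=\infty$ at a first visit. Define

$$\psi_\sigma(n)=\frac{\mathbb 1\{n=n_\sigma\}-\alpha^{\gamma_\sigma}\mathbb 1\{n=n_\sigma-\gamma_\sigma\}}{\sqrt{r(0)(1-\alpha^{2\gamma_\sigma})}},\qquad \xi_\sigma=\sum_n\psi_\sigma(n)z_{j_\sigma}(n).$$

By the Markov property, $\xi_\sigma$ is standard normal given the seed and the earlier readings. The $\psi_\sigma$ whiten the readings of each node, so $u_i=\sum_{\sigma:j_\sigma=i}\xi_\sigma\psi_\sigma$. Put

$$\kappa_{\sigma\tau}=\sum_{n,n'}\psi_\sigma(n)\dot r(n-n')\psi_\tau(n'),\qquad U_{\sigma i}=\sum_{\tau<\sigma:\ j_\tau=i}\kappa_{\sigma\tau}\xi_\tau .$$

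Reading $\sigma$ adds the martingale increment $\xi_\sigma U_{\sigma i}$ to $X_{ij_\sigma}$. Therefore

$$\mathbb E\sum_{i<j}X_{ij}^2=\mathbb E\sum_\sigma\sum_{i\ne j_\sigma}U_{\sigma i}^2 . \tag{7}$$

*Proof of Proposition 1:* Let

$$c_k=\frac{\dot r(k)}{r(0)}=|k|\alpha^{|k|-1}+\frac{2\alpha^{|k|+1}}{1-\alpha^2},$$

with the first term zero at $k=0$. If no node is revisited, then $\kappa_{\sigma\tau}=c_{n_\sigma-n_\tau}$, and the rate in (7) is

$$M^2\sum_{k\ge1}c_k^2+\binom M2c_0^2=M^2\Phi-\frac{2M\alpha^2}{(1-\alpha^2)^2}. \tag{8}$$

If $\alpha=0$, then $U_{\sigma i}$ is the reading of node $i$ at time $n_\sigma-1$, or zero if there was none. Thus $\mathbb E\sum_iU_{\sigma i}^2\le M$ for every strategy, and $J_M=M^2$.

Suppose $\alpha>0$, and let $h(k)=\alpha^{|k|-1}\mathbb 1\{k\ne0\}$. Differentiating the spectral density of $r$ gives

$$\dot r(k)=\sum_{l,l'\ge0}\alpha^{l+l'}h(k-l+l'). \tag{9}$$

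Consequently, with $k=n_\sigma-n_\tau$,

$$\kappa_{\sigma\tau}=\sum_{l,l'\ge0}\beta_{\sigma l}\beta_{\tau l'}h(k-l+l'),\qquad \beta_{\sigma l}=\frac{\alpha^l\,\mathbb 1\{l<\gamma_\sigma\}}{\sqrt{r(0)(1-\alpha^{2\gamma_\sigma})}}\le\alpha^l .$$

For parked probes this equals $h(k)$ after the first time step, which gives the rate quoted in Sec. V.

For fixed $l$, the sum over $l'$ in (9) is $\alpha^{2l}\sum_{s\ge-l}\alpha^sh(k+s)$. The second factor is nondecreasing in $l$. Hence the terms with $l<\gamma_\sigma$ contribute at most $(1-\alpha^{2\gamma_\sigma})\dot r(k)$. The symmetric bound holds for $l'<\gamma_\tau$. Taking the geometric mean of the two bounds gives $0\le\kappa_{\sigma\tau}\le c_k$.

Now expand $\sum_iU_{\sigma i}^2$, including $i=j_\sigma$. In expectation, its square terms contribute at most (8) per time step. Its cross terms equal $2\sum_{l,l'}\beta_{\sigma l}\beta_{\sigma l'}S_{ll'}$, where

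$$S_{ll'}=\sum_{\tau<\sigma}\xi_\tau b_{l\tau}\sum_{\tau'<\tau:\ j_{\tau'}=j_\tau}b_{l'\tau'}\xi_{\tau'},\qquad b_{l\tau}=\sum_{s\ge0}\beta_{\tau s}h(n_\sigma-n_\tau-l+s).$$

The coefficient $b_{l\tau}$ is known before reading $\tau$. It is bounded by a fixed summable function of $n_\sigma-n_\tau-l$.

The nodes read at one time are distinct. For these nodes, the sum of the squared inner sums is therefore at most the corresponding sum over all nodes, whose expectation is at most $\sum_{\tau'}\mathbb Eb_{l'\tau'}^2\le C_\alpha M$. Martingale orthogonality gives $\mathbb ES_{ll'}^2\le C_\alpha M$. Since $\beta_{\sigma l}\le\alpha^l$, the cross terms contribute at most $C_\alpha\sqrt M$ per reading. ∎

## Appendix B: Converse Parts of Theorems 1 and 2

Choose $\delta_0>0$ and $\varrho$ with $\zeta'(\rho+3\delta_0)<\varrho<1$. Let $\log^2N/d\le\delta\le\delta_0$. We prove that every strategy with horizon $T\to\infty$ satisfies

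$$\boxed{\mathbb E\log\frac1{f+\delta}\le(1+o(1))\frac T{T_\star}+\frac{C\log^2N}{\delta d}+o(1)} \tag{10}$$

Let $Y$ consist of the seed and all readings. Given $G$, and independently of $Y$, declare each non-edge a *phantom* independently with probability $\pi=\delta p/(1-p)$. Let $\mathcal F$ be the set of phantoms, with indicators $F_{ij}$ and $F_{ii}=0$. Put $\mathcal E^+=\mathcal E\cup\mathcal F$.

Call $(G,\mathcal F)$ *good* if $G$ is typical and no node meets more than $2\delta d$ phantoms. Since $\delta d\ge\log^2N$, this has probability $1-O(N^{-3})$.

### Step 1: Discovering links reveals phantoms

Each pair is independently a link with probability $p$ or a phantom with probability $\delta p$. Thus

$$\mathsf H(\mathcal F\mid\mathcal E^+)=m[(1+\delta)\log(1+\delta)-\delta\log\delta]\ge\delta m[1+\log(1/\delta)].$$

Let $\phi(n,k)=k\log(e(n+k)/k)$. This function bounds $\log\binom{n+k}k$ and is concave and increasing in $k$.

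Given $(\mathcal E^+,Y)$, describe $\mathcal F$ by the numbers $k_0=|\mathcal F\setminus\widehat{\mathcal E}|$ and $k_1=|\mathcal F\cap\widehat{\mathcal E}|$, followed by the two subsets. This gives

$$\mathsf H(\mathcal F\mid\mathcal E^+,Y)\le O(\log N)+\mathbb E\phi(fm,k_0)+\mathbb E\phi(Nd,k_1).$$

Given $(G,Y)$, the means of $k_0$ and $k_1$ are at most $\delta m/(1-p)$ and $\pi Nd$. By Jensen's inequality and $p\log N\to0$, the right side is at most $\delta m[1+\mathbb E\log(1+f/\delta)+o(1)]$. Subtracting,

$$\mathsf I(\mathcal F;Y\mid\mathcal E^+)\ge\delta m\Big[\mathbb E\log\frac1{f+\delta}-o(1)\Big]. \tag{11}$$

### Step 2: Cancelling the indirect effects of phantoms

For fixed typical $G$, write $\|X\|_{\mathcal F}=(\mathbb E_{\mathcal F}[|X|^2\mathbb 1_{\rm good}])^{1/2}$, where the average is over $\mathcal F$ only.

**Lemma 2.** *There is a message $\theta=\theta(G,\mathcal F)$ that takes at most $\exp(CN\log^2N)$ values and records whether $(G,\mathcal F)$ is good. On the good event there are real symmetric matrices $\widetilde R_k=\widetilde R_{-k}$, determined by $(\mathcal E^+,\theta)$, such that for all $i,j,k$,*

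$$|[\widetilde R_k-R_k]_{ij}|\le Cw\zeta^{-|k|}, \tag{12}$$

$$\big\|[\widetilde R_k-R_k]_{ij}-wF_{ij}\dot r(k)\big\|_{\mathcal F}\le o(w\sqrt\pi)\,\zeta^{-|k|}. \tag{13}$$

*Proof:* Start from $B(z)=zA$ on $|z|\le\zeta'$, and examine the non-edges in a fixed order. Insert each phantom $\{u,v\}$ as follows, unless doing so would give an endpoint more than $2\delta d$ inserted phantoms. On the good event, no phantom is skipped.

Let $K=(I-B)^{-1}$ be the current resolvent, and let $\Gamma$ be its block on $\{u,v\}$. Put

$$P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad V(s)=sP(I+s\Gamma P)^{-1}.$$

The matrix $V(s)$ is symmetric and satisfies $V(I-\Gamma V)^{-1}=sP$. By the Woodbury identity, adding $V(s)$ to the $\{u,v\}$ block of $B$ changes $K_{ij}$ by exactly

$$s\,(K_{iu}K_{vj}+K_{iv}K_{uj}). \tag{14}$$

While $\|B\|_\infty\le\varrho$, the block $\Gamma$ is bounded and $V(s)=sP+O(s^2)$. The contraction principle gives a solution $s(z)=zw_{uv}+O(w^2)$ of $V_{uv}(s)=zw_{uv}$. It is analytic in $z$ and real for real $z$. We insert $V(s(z))$.

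Each insertion adds $zw_{uv}$ off the diagonal and $O(w^2)$ to two diagonal entries. At every stage, therefore,

$$B=z(A+W')+D(z),$$

where $W'$ holds the weights of the inserted phantoms and $D$ is diagonal with entries $O(w)$. The row sums of $W'$ are at most $3\delta$, so $\|B\|_\infty\le\varrho$ persists by induction. By (6), every intermediate resolvent is entrywise within $O(w)$ of $(I-z\operatorname{diag}A)^{-1}$.

Fix $i,j$, possibly equal. The total change of $K_{ij}$ is $\sum_eF_e\Lambda_e$. Here $\Lambda_e$ is (14), evaluated when $e$ is examined, or zero if $e$ would be skipped. It depends only on earlier indicators. If $e=\{i,j\}$ is not skipped, then

$$\Lambda_e=wz(1-\alpha z)^{-2}+o(w).$$

To bound the other terms, use the final $W'$. By the Neumann series, all intermediate resolvents are dominated entrywise in absolute value by

$$\overline K=\big(I-\zeta'(A+W')-CwI\big)^{-1}.$$

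By (6), this symmetric matrix has bounded row sums and off-diagonal entries $O(w)$. If $e\ne\{i,j\}$, each product in (14) contains an off-diagonal factor. Hence

$$\sum_e|\Lambda_e|\le Cw,\qquad \max_{e\ne\{i,j\}}|\Lambda_e|\le Cw^2 .$$

Writing $F_e=(F_e-\pi)+\pi$ and using martingale orthogonality,

$$\mathbb E_{\mathcal F}\Big|\sum_{e\ne\{i,j\}}F_e\Lambda_e\Big|^2\le C(\pi w^3+\pi^2w^2)=o(\pi w^2).$$

Applying $\mathcal R_k$ to the final resolvent now gives (12) and (13), by (5) and Minkowski's inequality.

It remains to encode this resolvent. On the good event, the off-diagonal entries of the final $B$ equal $zw_{ij}$ on $\mathcal E^+$ and vanish elsewhere. They are determined by $\mathcal E^+$ and the degree sequence of $G$. The diagonal entries are analytic and bounded by one on $|z|\le\zeta'$. Their first $O(\log N)$ Taylor coefficients, each rounded to $O(\log N)$ digits, determine them to within $N^{-5}$ on $|z|\le\zeta$.

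Let $\theta$ contain the degrees and these rounded coefficients, or a special symbol if $(G,\mathcal F)$ is not good. Define $\widetilde R_k$ from the rounded matrix. Rounding changes the resolvent by $O(N^{-5})=o(w\sqrt\pi)$, so (12) and (13) are preserved. ∎

### Step 3: Bounding the remaining divergence

Let $P_G$ be the law of $Y$ given $G$. Let $Q_{\mathcal E^+,\theta}$ be its law when the strategy is unchanged but each reading is drawn from the Gaussian conditional distribution computed from $\widetilde R_k$. The proof below shows that this is well defined.

**Lemma 3.** *Uniformly over typical graphs and strategies with horizon $T\to\infty$,*

$$\mathbb E_{\mathcal F}\big[\mathbb 1_{\rm good}\,\mathsf D(P_G\|Q_{\mathcal E^+,\theta})\big]\le\tfrac12\pi w^2(J_M+o(1))T .$$

*Proof:* Fix a realization of $Y$. This does not affect the law of $\mathcal F$. Let $\Sigma,\widetilde\Sigma,\Sigma^0$ be the matrices of covariances at the visited sites $(j_\sigma,n_\sigma)$, computed from $R_k$, from $\widetilde R_k$, and from the reference system. We use the submultiplicative norm

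$$\|X\|_*=\sum_{k\in\mathbb Z}e^{c|k|}\sup_{\sigma-\tau=k}|X_{\sigma\tau}|,\qquad c=\frac{\log\zeta}{2M},$$

which dominates the operator norm. Lemma 1 and (12) give $\|\Sigma-\Sigma^0\|_*=o(1)$ and $\|\widetilde\Sigma-\Sigma\|_*=O(w)$. Since $\Sigma^0\succeq(1+\alpha)^{-2}I$, the matrix $\widetilde\Sigma$ is positive definite.

Let $\Psi$ and $\Psi^0$ be the lower triangular matrices with positive diagonal that whiten $\Sigma$ and $\Sigma^0$. Row $\sigma$ of $\Psi^0$ is $\psi_\sigma$, placed on the readings of node $j_\sigma$. Thus $\|\Psi^0\|_*\le C$, and the inverses of all leading principal submatrices of $\Sigma^0$ have bounded norm. By the Neumann series, the corresponding inverses for $\Sigma$ differ from them by $o(1)$ in this norm.

Row $\sigma$ of $\Psi$ is the last row of the $\sigma$-th such inverse, divided by the square root of its last entry. Hence $|\Psi_{\sigma\tau}-\Psi^0_{\sigma\tau}|\le o(1)e^{-c|\sigma-\tau|}$. Replace $c$ by $c/2$ from now on, so that $\|\Psi-\Psi^0\|_*=o(1)$.

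Put $\Delta=\Psi(\widetilde\Sigma-\Sigma)\Psi^\top$. On the good event, $\|\Delta\|_*=O(w)$. By (13), Minkowski's inequality, and $\|F_{ij}\|_{\mathcal F}\le\sqrt\pi$,

$$\|\Delta_{\sigma\tau}-wF_{j_\sigma j_\tau}\kappa_{\sigma\tau}\|_{\mathcal F}\le o(w\sqrt\pi)e^{-c|\sigma-\tau|},\qquad \|\Delta_{\sigma\tau}\|_{\mathcal F}\le Cw\sqrt\pi\,e^{-c|\sigma-\tau|}. \tag{15}$$

Let $\xi$ be the vector of readings multiplied by $\Psi$. Under $P_G$, the variable $\xi_\sigma$ is standard normal given the past. Under $Q_{\mathcal E^+,\theta}$, its conditional mean and variance are

$$\mu_\sigma=b^\top(I+\Delta')^{-1}\xi_{<\sigma},\qquad v_\sigma=1+\Delta_{\sigma\sigma}-b^\top(I+\Delta')^{-1}b,$$

where $\Delta'$ is the leading block of order $\sigma-1$ and $b=(\Delta_{\tau\sigma})_{\tau<\sigma}$.

Define $U_{\sigma i}$ from these innovations by the formula in Appendix A, and let

$$\Xi_\sigma=1+\sum_{\tau<\sigma}e^{-c(\sigma-\tau)/2}|\xi_\tau|.$$

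Then $\sum_i|U_{\sigma i}|\le C\Xi_\sigma$. Since $\|(I+\Delta')^{-1}-I\|_*=O(w)$ and $F_{ii}=0$, (15) yields

$$\Big\|\mu_\sigma-w\sum_{i\ne j_\sigma}F_{j_\sigma i}U_{\sigma i}\Big\|_{\mathcal F}\le o(w\sqrt\pi)\Xi_\sigma,\qquad \|v_\sigma-1\|_{\mathcal F}=o(w\sqrt\pi).$$

Also $v_\sigma=1+O(w)$ on the good event. Independence of the phantom indicators gives

$$\Big\|\sum_{i\ne j_\sigma}F_{j_\sigma i}U_{\sigma i}\Big\|_{\mathcal F}^2\le\pi\sum_{i\ne j_\sigma}U_{\sigma i}^2+C\pi^2\Xi_\sigma^2 .$$

The conditional divergence at reading $\sigma$ is $\mu_\sigma^2/(2v_\sigma)+O((v_\sigma-1)^2)$. Its average over $\mathcal F$, restricted to the good event, is therefore at most

$$\tfrac12\pi w^2\Big[\sum_{i\ne j_\sigma}U_{\sigma i}^2+o(1)\Xi_\sigma^2\Big].$$

Finally, average over $Y\sim P_G$ and use the chain rule. We have $\mathbb E\Xi_\sigma^2\le C$. With $G$ fixed, the nodes read at each time are functions of the seed and of the innovations from earlier times. Applying the same functions to the innovations of the reference system defines a strategy there, with the same joint law of $(j_\sigma,\xi_\sigma)_\sigma$. By (7),

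$$\mathbb E\sum_\sigma\sum_{i\ne j_\sigma}U_{\sigma i}^2\le V_T\le(J_M+o(1))T .\qquad∎$$

### Step 4: Conclusion

We have $\mathsf I(\mathcal F;Y\mid\mathcal E^+)\le\mathsf H(\theta)+\mathsf I(\mathcal F;Y\mid\mathcal E^+,\theta)$. The bad event contributes at most $N^2\cdot O(N^{-3})$ to the last term. On the good event, mutual information is at most the mean divergence from any law determined by $(\mathcal E^+,\theta)$. Lemmas 2 and 3 and definition (2) give

$$\mathsf I(\mathcal F;Y\mid\mathcal E^+)\le CN\log^2N+(1+o(1))\,\delta m\,T/T_\star .$$

Together with (11), this proves (10).

For Theorem 1, keep $\delta$ fixed. Jensen's inequality and (3) give $\liminf\mathbb Ef\ge e^{-t}-\delta$. Now let $\delta\downarrow0$.

For Theorem 2 ii), take $\delta=\log^2N/d$, so that $\log(1/\delta)\sim\log d$. Since $\log(f+\delta)\le f$ and $\mathbb Ef\le1$, the left side of (10) is at least $\mathbb P[f=0]\log(1/\delta)-1$. Dividing by $\log d$ proves the claim. ∎

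## Appendix C: Direct Parts of Theorems 1 and 2

Fix a typical graph.

### Step 1: Independent sessions and pair tests

By Mehler's formula, the transition operator of (1) has norm $\rho$ on centered square-integrable functions. Functions of two time windows at distance $k$ thus have correlation at most $\rho^k$ in absolute value.

Except with probability $O(N^{-10})$, the Euclidean norm of $y_n$ is at most $N$ for all $n\le N^3$. From such a state $y$, the law $k$ steps later is $\mathcal N(A^ky,R_0-A^{2k}R_0)$. For $k=C\log N$, this is within total variation distance $N^{-10}$ of the stationary law.

We divide all experiments into *sessions* separated by pauses of this length. Up to a total error probability $O(N^{-7})$, the sessions can then be treated as running on independent stationary copies of the process. Every session below lasts at least $\sqrt d\gg\log N$ steps, so the pauses cost a factor $1+o(1)$ in time.

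The identity $R_1-R_3=A$ of [4] gives a *pair test* that needs only one probe. For any $i,j$, possibly equal, the statistic

$$\frac1n\sum_{s=1}^ny_i(4s)\,[y_j(4s+1)-y_j(4s+3)]$$

has mean $a_{ij}$ and variance at most $C/n$. Taking the median over $O(\log N)$ sessions shows that, for $0<x\le w$,

$$O(x^{-2}\log N)\text{ steps estimate }a_{ij}\text{ to within }x\text{ with probability }1-O(N^{-4}). \tag{16}$$

### Step 2: An efficient experiment on a patch

**Lemma 4.** *For each $\epsilon>0$ there is an integer $q\ge2$ with the following property. For each fixed $\eta>0$ and large $N$, there is an experiment on any $q$ nodes that lasts at most*

$$(1+\epsilon)\binom q2\frac{\eta^2}{w^2J_M}$$

*steps and returns a statistic $Z_{ij}$ for each pair. The distribution function of $Z_{ij}$ is uniformly within $o(1)$ of that of $\mathcal N(\eta g_{ij},1)$.*

*Proof:* Write $\mathbb E_0$ for expectation in the reference system, and let $\epsilon'>0$ be small. Choose $\ell$ with $2\rho^\ell/(1-\rho^\ell)\le\epsilon'$. Then choose a horizon $L\ge\ell/\epsilon'$ and a reference strategy with $\mathbb E_0\sum X_{ij}^2\ge(1-\epsilon')J_ML$. After relabeling nodes in order of first visit, it uses only $q=ML$ nodes.

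Randomize this strategy in two ways. Permute the $q$ labels uniformly at random. Also multiply the readings used for its decisions by independent random signs, one for each node. Compute (4) from the unmodified readings. All pairs now have the same second moment

$$v=\mathbb E_0X_{ij}^2\ge(1-\epsilon')J_ML\Big/\binom q2 .$$

Let $\overline X_{ij}$ be $X_{ij}$ clipped symmetrically at a constant so large that $v'=\mathbb E_0[\overline X_{ij}X_{ij}]\ge(1-\epsilon')v$.

A *run* applies this procedure to the $q$ actual nodes. We claim that

$$\mathbb E\overline X_{ij}=wg_{ij}v'+o(w). \tag{17}$$

Let $y^{(k)}\in\mathbb R^L$ be the full trajectory of node $k$ during the run, and let $\Sigma_{kl}$ be the covariance blocks. The off-diagonal blocks are $O(w)$, and the dimension is fixed. Up to an $L^1$ error $O(w^2)$, the joint density is therefore the product of its $q$ marginal densities times

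$$1+\sum_{k<l}y^{(k)\top}\Sigma_{kk}^{-1}\Sigma_{kl}\Sigma_{ll}^{-1}y^{(l)} .$$

Averaged over the seed, $\overline X_{ij}$ is bounded, odd in each of $y^{(i)}$ and $y^{(j)}$, and even in the other trajectories. Only the term $\{k,l\}=\{i,j\}$ contributes to its mean. By Lemma 1, this contribution is

$$wg_{ij}\,\mathbb E_0[\overline X_{ij}X_{ij}^{\rm full}]+o(w),$$

where $X^{\rm full}_{ij}$ is (4) computed from the full trajectories. Given the seed and the readings, the reference trajectories remain independent, with conditional means $\sum_{n'}r(\cdot-n')u_i(n')$. Hence the conditional mean of $X_{ij}^{\rm full}$ is $X_{ij}$. This proves (17).

A session consists of $n_1=\lceil\sqrt d\rceil$ runs with fresh seeds, separated by $\ell$ idle steps. By Lemma 1, the covariance between runs $k$ apart converges to its reference value. Their correlation is at most $\rho^{k\ell}$ in absolute value. The variance of the session sum of $\overline X_{ij}$ is thus $(\bar v+o(1))n_1$, for a constant $0<\bar v\le(1+\epsilon')v$.

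Use a total of $n\sim\eta^2\bar v/(wv')^2$ runs, and let $Z_{ij}$ be their sum divided by $\sqrt{n\bar v}$. Its mean tends to $\eta g_{ij}$ and its variance tends to one. The sessions are independent and each contributes $O(n_1/\sqrt n)=o(1)$, so the Berry–Esseen theorem applies. The duration is at most

$$(1+o(1))(L+\ell)n\le(1+O(\epsilon'))\binom q2\frac{\eta^2}{w^2J_M}.\qquad∎$$

### Step 3: Searching all pairs

**Lemma 5.** *Fix $t,\epsilon>0$. For large $N$, there is a strategy with horizon at most $(t+\epsilon)T_\star$ such that, on every typical graph, each link is missed with probability at most $e^{-t}+\epsilon$. The probability that it lists any non-edge is at most $N^{-2}$.*

*Proof:* Let $\epsilon_1$ and $\eta$ be small constants.

*The ideal test.* Consider the walk $S_k=\sum_{l\le k}(\eta Z_l-\eta^2/2)$, where the $Z_l$ are independent $\mathcal N(\eta g,1)$ variables under $\mathbb P_g$, for $g\in\{0,1\}$. Let $\nu$ be the first time that $S_k\le-t$. Then

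$$\mathbb P_1[\nu<\infty]\le e^{-t},\qquad \tfrac12\eta^2\,\mathbb E_0\nu\le t+C\eta. \tag{18}$$

The first bound holds because $e^{-S_k}$ is a $\mathbb P_1$-martingale. The second is Wald's identity. The mean overshoot is $O(\eta)$ because the mean excess of a Gaussian variable over a threshold decreases with the threshold. Fix $k_*$ with $\mathbb P_0[\nu>k_*]\le\epsilon_1^3$.

*Screening.* Take $q$ from Lemma 4 with accuracy $\epsilon_1$. Initially, all pairs are active and have score zero. Repeat the following for $k_*$ stages.

1. Choose a largest family of edge-disjoint $q$-cliques in the graph of active pairs.
2. Deactivate the uncovered pairs and keep them as *candidates*.
3. Apply Lemma 4 to each clique, and add $\eta Z_{ij}-\eta^2/2$ to each of its scores.
4. Discard the pairs whose scores are at most $-t$.

The pairs still active at the end also become candidates.

For the analysis, give each pair not tested at a stage a fictitious independent $\mathcal N(\eta g_{ij},1)$ statistic. Given the past, every statistic has asymptotically its ideal law. By (18), a given link is discarded with probability at most $e^{-t}+o(1)$.

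We next show that few pairs are left uncovered. Given the past, the statistics of one stage form independent groups of size at most $\binom q2$. Fix a box in $\mathbb R^k$, with $k\le k_*$. Apply Hoeffding's inequality stage by stage, with a union bound over the $2^N$ node sets. With high probability, every node set $\mathcal S$ contains

$$\mathbb P_0[(Z_1,\ldots,Z_k)\in\text{box}]\binom{|\mathcal S|}2+o(N^2)$$

pairs whose first $k$ statistics lie in the box. The true links are absorbed in the error term. Approximation by finite unions of boxes extends this statement to the polyhedron $\{\nu>k\}$. Thus the pairs whose walks have not crossed $-t$ form a quasirandom graph of constant density $\mathbb P_0[\nu>k]>0$.

In such a graph, every fixed subgraph has asymptotically the same count as in a random graph of that density [13]. Counting $q$-cliques, and pairs of them sharing an edge, shows that all but $o(N^2)$ edges lie in asymptotically the same number of $q$-cliques. Equal weights on the cliques that avoid exceptional edges then give a fractional packing covering all but $o(N^2)$ edges. The theorem of Haxell and Rödl [14] states that, for fixed $q$, the fractional and integral $q$-clique packing numbers of an $N$-node graph differ by $o(N^2)$.

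The actual active graph differs from this quasirandom graph only by pairs left uncovered earlier. By induction, each stage leaves $o(N^2)$ pairs uncovered, with high probability. There are then at most $\epsilon_1^3N^2$ candidates. By Lemma 4 and (18), screening takes at most

$$(1+\epsilon_1)\frac{\eta^2}{w^2J_M}\,\frac{N^2}2\,\big(\mathbb E_0\nu+o(1)\big)\le(1+\epsilon_1)(t+C\eta+o(1))\,T_\star$$

steps.

*Confirmation.* Submit each candidate to pair tests numbered $k=1,\ldots,\lceil5\log_2N\rceil$. Test $k$ uses $Ck^2/(\epsilon_1w^2)$ samples and the threshold $w/2$. By Chebyshev's inequality, it errs with probability at most $\epsilon_1/(2k^2)$. Discard a candidate at its first failure, and list it if it passes every test.

A link is lost with probability at most $\epsilon_1$. A non-edge is listed with probability at most $N^{-5}$ and costs $O(1/(\epsilon_1w^2))$ steps on average. All the links together cost $O(Nd\log^3N/(\epsilon_1w^2))=o(T_\star)$ steps. By Markov's inequality, confirmation takes more than $\epsilon_1T_\star$ steps with probability $O(\epsilon_1)$.

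Return the empty list if the horizon or the permitted list size would be exceeded. Taking $\epsilon_1$ and $\eta$ small enough proves the lemma. ∎

Apply Lemma 5 with $t-\epsilon$ in place of $t$, and let $\epsilon$ tend to zero slowly. Atypical graphs contribute $o(1)$ to $\mathbb Ef$. This proves the direct part of Theorem 1.

### Step 4: Finding the last links

Let $1<c'<c$, and choose $\epsilon$ so small that

$$\omega=\frac{c'}{1+\epsilon}\log\frac1{e^{-1}+\epsilon}>1 .$$

Run the strategy of Lemma 5, with $t=1$, independently $\lfloor c'\log d/(1+\epsilon)\rfloor$ times, and merge the lists. This takes at most $(c'+o(1))T_\star\log d$ steps. With high probability, no non-edge is listed. Each link is missed with probability $O(d^{-\omega})$. By Markov's inequality, with high probability at most $Nd^{(1-\omega)/2}$ nodes have a missing link.

Use (16) to estimate every self-weight and every listed link weight to within $w/(20d)$. This takes $O(Nd^5\log N)$ steps, which is $o(T_\star)$ by (3). At each node, the sum of these estimates has error at most $w/10$. The true sum is $\rho$ if no link is missing, and at most $\rho-(1-o(1))w$ otherwise. Comparing with $\rho-w/2$ therefore identifies exactly the nodes with a missing link.

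Both endpoints of each missing link are among these nodes. Apply (16), with accuracy $w/4$, to all pairs of them. The cost is

$$O(N^2d^{1-\omega}\,d^2\log N)=o(T_\star),$$

because $\log d/\log\log N\to\infty$. With high probability, the resulting list is $\mathcal E$ and the procedure ends within the horizon. This proves Theorem 2 i). ∎

## Appendix D: Proof of Theorem 3

The second claim follows by applying (16), with accuracy $w/4$, to every pair.

For the first claim, condition on the seed, so that the schedule is deterministic. Given $Y$, describe $G$ by $\mathcal E\cap\widehat{\mathcal E}$ and $\mathcal E\setminus\widehat{\mathcal E}$. With $\phi$ as in Appendix B,

$$\mathsf H(G\mid Y)\le Nd\log2+O(\log N)+\phi\Big(\tbinom N2,\,m\,\mathbb Ef\Big)\le m\,\mathbb E[f]\log(1/p)+O(m).$$

Since $\mathsf H(G)\ge m\log(1/p)$,

$$\mathsf I(G;Y)\ge(1-\mathbb Ef)\,m\log(1/p)-O(m). \tag{19}$$

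Let $\theta'$ record whether $G$ is typical. If it is, let $\theta'$ also record the numbers $[R_k]_{ii}$ for $|k|\le C\log N$, to accuracy $N^{-10}$. Then $\mathsf H(\theta')=O(N\log^2N)=o(m)$.

Let $Q$ be the Gaussian law of the readings with these autocovariances, zero autocovariance at longer lags, and independent nodes. The covariance matrices of $P_G$ and $Q$ are both within $o(1)$ of $\Sigma^0$ in operator norm. Hence $\mathsf D(P_G\|Q)$ is at most a constant times the sum of the squared entries of their difference.

For $i\ne j$, exchangeability of the nodes, Lemma 1, and $\|R_k\|_\infty\le C$ give

$$\mathbb E\big[\mathbb 1_{\rm typical}[R_k]_{ij}^2\big]=\frac1{N-1}\,\mathbb E\Big[\mathbb 1_{\rm typical}\sum_{l\ne i}[R_k]_{il}^2\Big]\le\frac{Cw\zeta^{-|k|}}N .$$

Rounding, truncation and atypical graphs contribute negligibly. Therefore

$$\mathsf I(G;Y)\le o(m)+CTw/N\le Cm\,(1+T/T_\star).$$

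Combine this with (19) and $\log(1/p)\ge\frac34\log N$. ∎
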